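# Limits of Exact Affine Normalizing Flows and Kolmogorov's C¹ Superposition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine normalizing flows approximate general distributions. We ask whether finitely many layers can also reach the normal distribution exactly. We give an explicit, strongly log-concave Gaussian mixture in the plane for which they cannot, whatever the depth, the rotations and the continuously differentiable conditioners. The same holds in every dimension when the conditioners are finite networks with arbitrary C¹ activation functions. Both statements follow from a general theorem: a smooth function of two variables that is a superposition of C¹ functions of one variable and addition satisfies an algebraic differential equation. This settles Kolmogorov's problem of whether some analytic function of two variables is not such a superposition. The proof shows that the multipliers of backpropagation are more regular than the gates that define them. This lets us differentiate a C¹ network formally to every order.

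## 1 Introduction

An affine flow [3] transports data towards a normal distribution by alternating rotations with conditional scalings and shifts. Draxler, Schwarz, Schnörr and Köthe [4] determined what one such layer achieves when its conditioners are free functions. They described the distributions whose active part it normalizes or makes independent, and asked how the earlier layers of a deep flow bring the data into a form that the last layer normalizes perfectly.

We show that for some very regular data no choice of differentiable earlier layers does so.

A flow in the plane is built from functions of one variable, while a density is a function of two. If the conditioners are infinitely differentiable, counting Taylor coefficients turns this mismatch into an obstruction [8]. However, the Jacobian of a flow involves only one derivative of the conditioners, and then there are no higher Taylor coefficients to count. The difficulty is real, since sums and compositions of *continuous* functions of one variable produce every continuous function on a square [12].

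The case in between is a problem of Kolmogorov [20, 21]: is there an analytic function of two variables that is not a finite superposition of C¹ functions of one variable and addition? To our knowledge it has remained open. Our contributions are:

- If a network of C¹ gates has a smooth output, its backpropagation multipliers gain one derivative on a dense open set (Section 3.3).
- At a dense set of points, the Taylor polynomials of the output are also produced by the same network with polynomial gates. The output therefore satisfies an algebraic differential equation (Section 3.4).
- An explicit entire function satisfies no such equation, which solves Kolmogorov's problem (Section 3.5).
- No planar C¹ affine flow of finite depth normalizes a generic countable Gaussian mixture, or even makes its coordinates independent. A generic mixture of $J$ components needs $\Omega(\sqrt J)$ layers (Section 4).

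We assume no modulus of continuity for the derivatives, no bound on the conditioning and no general position of the layers.

## 2 Related Work

Universality results for affine flows concern approximation. They cover weak convergence [18], Wasserstein distance with three layers [11], well-conditioned padded flows for log-concave targets [14], and layer-wise training [5]. Exact results are rarer. Koehler et al. [11] factor linear maps into boundedly many couplings and exhibit a map that four C¹ layers cannot represent. Lui et al. [16] factor side-preserving diffeomorphisms of the square exactly, but their factors are general functions of both coordinates. Lipschitz flows cannot produce heavy tails [9]. Our obstruction holds at every depth, needs no Lipschitz bound and is present on every open set.

The superposition question goes back to Hilbert [8]. Ostrowski [17] proved that $\sum_n x^n/n^y$ satisfies no algebraic partial differential equation, which excludes superpositions of analytic functions of one variable. Kolmogorov [12] and Arnold [1] showed that continuous superpositions are unrestricted, and Fridman [6] made the inner functions Lipschitz.

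The closest earlier results for C¹ functions are of two kinds. Vitushkin's theorem [19] compares ratios of dimension to smoothness. For C¹ functions of one variable, it gives no obstruction once the bivariate target is C². Vitushkin and Khenkin [21] treat sums $\sum_i p_i(x)\,g_i(q_i(x))$ in which the continuous $p_i$ and the C¹ functions $q_i$ are fixed before the target is chosen. In our theorem every function may depend on the target, and the nesting is arbitrary.

Our proof borrows several standard techniques. Integration along level sets is a basic tool in the regularity theory of functional equations [10]. Freezing coefficients, Campanato iteration and Korn-type estimates come from elliptic theory [7]. Algebraic extensions of the derivative to non-differentiable functions have been studied in [2]. The final dimension count is Hilbert's, and our examples follow Ostrowski's use of Dirichlet series.

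## 3 Networks of Differentiable Gates

### 3.1 Architecture

An affine flow on $\mathbb R^D$ is a composition $T=T_L\circ\dots\circ T_1$. Block $l$ rotates its input, splits it into a passive part $\mathbf p_l$ and an active part $\mathbf a_l$, and applies

$$(\mathbf p_l,\mathbf a_l)\mapsto\big(\mathbf p_l,\ \mathbf a_l\odot e^{s_l(\mathbf p_l)}+t_l(\mathbf p_l)\big).$$

We call $s_l,t_l$ the *conditioners*. If $q$ is the density of $T_\sharp\mu$, then

$$\log\mu(x)=\log q(T(x))+\sum_{l,i}s_{l,i}(\mathbf p_l). \tag{1}$$

Call $g:\mathbb R\to\mathbb R$ *admissible* if it is C¹ on a dense open subset of $\mathbb R$. A *network* with $N$ gates computes

$$v_n=\ell_n(x,y_1,\dots,y_{n-1}),\qquad y_n=g_n(v_n),\qquad f=\ell_{N+1}(x,y_1,\dots,y_N), \tag{2}$$

where the $\ell_n$ are affine and the gates $g_1,\dots,g_N$ are admissible.

Every finite superposition of C¹ functions of one variable and addition is a network. So are ReLU networks and Kolmogorov–Arnold networks [15] with C¹ edge functions. Products are available through $4ab=(a+b)^2-(a-b)^2$. For the rest of Section 3, $x\in\mathbb R^2$.

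### 3.2 Backpropagation on a Web

A *web* on an open set is a list of $M\ge2$ functions $u_1,\dots,u_M$ of class C¹ whose gradients are pairwise linearly independent at every point. The level curves of $u_i$ are its *leaves*. An *$i$-function* is a continuous function that is locally a function of $u_i$. If it is C¹, a prime denotes its derivative with respect to $u_i$, which is again an $i$-function.

**Lemma 1 (Local normal form).** *Given a network, every nonempty open set contains a nonempty open set $\Omega$ carrying a web $u_1=x_1,\ u_2=x_2,\ u_3,\dots,u_M$ with the following properties.*

1. *For each $n$, either $v_n$ is constant, or there is an $i$ such that $v_n$ and $y_n$ are C¹ $i$-functions and $v_n'$ has no zeros.*
2. *For $j\ge3$ we have $u_j=\sum_{i<j}\gamma_{ji}$, where $\gamma_{ji}$ is a C¹ $i$-function.*

The proof groups the gates by the level curves of their inputs (Appendix A.1). Set $\gamma_{21}=0$. The output is a sum $f=\sum_i f_i$ of C¹ $i$-functions, and backpropagation computes the *multipliers*

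$$\lambda_i=f_i'+\sum_{j>i}\gamma_{ji}'\lambda_j,\qquad i=M,\dots,1. \tag{3}$$

The last two form the gradient: $\lambda_1=\partial_1f$ and $\lambda_2=\partial_2f$.

*Example 1.* A smooth output does not force smooth gates. Let $\varphi$ be C¹ with a positive, nowhere differentiable derivative. Put $u_3=x_2+\varphi(x_1)$ and $u_4=x_2-\varphi(x_1)$. Then

$$f=\tfrac12u_3^2+\tfrac12u_4^2-\varphi(x_1)^2=x_2^2 .$$

The multipliers $\lambda_3=u_3$ and $\lambda_4=u_4$ are nevertheless C¹. For $i=1$, Equation (3) reads $\lambda_1=\varphi'\cdot(\lambda_3-\lambda_4-2\varphi)$. It has a rough coefficient, but it is a combination of two relations that can be differentiated, namely $\lambda_1=0$ and $\lambda_3-\lambda_4-2\varphi=0$.

The next two lemmas show that both features of this example are general.

### 3.3 Regularity of the Multipliers

An *$i$-box* is an open rectangle $I\times I'$ in local coordinates $(u,w)=(u_i,u_j)$, $j\neq i$, with compact closure in the chart. We write $H^1$ for the Sobolev space $W^{1,2}$.

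**Lemma 2 (Relations along leaves).** *Let $z$ be a continuous vector-valued function on the domain of a web, and fix $i$. Every nonempty open subset contains an $i$-box on which*

$$G(u)=\int_{I'}z(u,w)\,z(u,w)^\top dw$$

*has constant rank and the orthogonal projection $\Pi(u)$ onto its range has these properties.*

1. *$\Pi z=z$, and $\Pi\sigma=0$ for every vector $\sigma$ of $i$-functions with $\sigma\cdot z=0$.*
2. *$\Pi$ and the pseudoinverse $G^+$ are continuous. If $z$ is C¹ or locally $H^1$, then so is $\Pi$.*

The proof is in Appendix A.2. Our main analytic step is the following.

**Lemma 3 (Gain of one derivative).** *Let $u_1,\dots,u_M$ be a web on $U$. Let $\lambda:U\to\mathbb R^d$ be continuous and let $A$ be a vector of C¹ functions on $U$. Suppose that*

$$\tau_i\cdot\lambda+\beta_i\cdot A=0\quad\text{on }U,\qquad i=1,\dots,M, \tag{4}$$

*where $\tau_i$ and $\beta_i$ are vectors of $i$-functions. If at every point any $M-1$ of the $\tau_i$ span $\mathbb R^d$, then $\lambda$ is C¹ on a dense open subset of $U$.*

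The coefficients in (4) are only continuous. The idea is that roughness in equation $i$ is constant along the leaves of $u_i$, so the other equations, whose leaves are transversal, cannot reproduce it. Appendix A.3 proves successively that $\lambda$ is Hölder continuous, $H^1$ and C¹.

### 3.4 Transfer to Polynomial Gates

**Theorem 1 (Smooth outputs of C¹ networks).** *Let $U\subset\mathbb R^2$ be open, let $f\in C^\infty(U)$ be computed on $U$ by a network with $N$ admissible gates, and let $k\ge1$.*

1. *For every $x$ in a dense subset of $U$, the gates can be replaced by polynomials, keeping the maps $\ell_n$, so that the new output has the same Taylor polynomial of order $k$ at $x$ as $f$.*
2. *If $k>2N-3$, there is a nonzero real polynomial $P$, depending only on $k$ and the $\ell_n$, such that*

$$P\big((\partial^\alpha f)_{1\le|\alpha|\le k}\big)=0\quad\text{on }U. \tag{5}$$

We assign formal higher derivatives to the gates by extending $d/du_i$ algebraically to all $i$-functions. These formal derivatives involve arbitrary choices. Lemmas 2 and 3 show that the choices cancel, so the formal chain rule returns the true derivatives of $f$. The full proof is in Appendix A.4.

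Admissibility cannot be replaced by continuity, by Kolmogorov's theorem [12] and the examples that follow.

### 3.5 Kolmogorov's Problem

Call a finite or countable family of points $m_j\in\mathbb R^2$ *$k$-generic* if the $m_j$ are linearly independent over $\mathbb Q$ and no nonzero polynomial of degree at most $k$ vanishes on all of them. Call it *generic* if it is $k$-generic for every $k$.

**Lemma 4 (Exponential sums).** *Let $(m_j)$ be $k$-generic, and let $c_j>0$ satisfy $\sum_jc_je^{R|m_j|}<\infty$ for all $R$. Then the derivatives of order at most $k$ of $f(x)=\sum_jc_je^{m_j\cdot x}$ satisfy no nonzero polynomial relation on any nonempty open set.*

The proof is in Appendix A.5.

*Example 2.* The points $m_j=(e^{-j},1/j)$, $j\ge1$, are generic. Their first coordinates are independent over $\mathbb Q$ because $e$ is transcendental. A nonzero polynomial does not vanish at $m_j$ for large $j$, because its terms with the lowest power of $e^{-j}$ dominate.

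Theorem 1 and Lemma 4 together give:

**Corollary 1.** *The entire function*

$$f(x_1,x_2)=\sum_{j\ge1}2^{-j}\exp\big(e^{-j}x_1+x_2/j\big)$$

*is not a finite superposition of C¹ functions of one variable and addition on any nonempty open subset of $\mathbb R^2$.*

## 4 Deep Affine Flows

Call a flow *admissible* if its conditioners are continuous and each of their components is a network of the form (2). In the plane, and in any dimension with one passive coordinate per layer, this includes all flows with C¹ conditioners.

By [4, Lemma 2], one optimal layer makes the active part independent of the passive part exactly for location–scale data. Once all coordinates are independent, one-dimensional flows can complete the normalization. We show that even independence can be out of reach at every depth.

**Theorem 2 (No exact flow of finite depth).** *Let $D\ge2$ and $\mu=\sum_{j\geq1}\pi_j\,\mathcal N(m_j,\mathbf 1)$, with weights $\pi_j>0$ summing to one. Suppose that the projections of the means to the first two coordinates are generic. Then for every admissible flow $T$, of any depth and with any rotations, $T_\sharp\mu$ is not a product measure. In particular,*

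$$\mathcal D_{\mathrm{KL}}(T_\sharp\mu\,\|\,\mathcal N)>0 .$$

The proofs for this section are in Appendix A.6.

*Example 3.* Take $D=2$, $\pi_j=2^{-j}$ and the means from Example 2. The matrix $-\nabla^2\log\mu(x)$ is the identity minus the posterior covariance of the mean given $x$. The means lie in a set of squared diameter at most $1+e^{-2}$, so this matrix has eigenvalues in $[0.7,1]$. The target is therefore analytic, strongly log-concave and well-conditioned.

*Example 4.* Means drawn independently from a density are almost surely generic. So Theorem 2 applies to almost every Dirichlet process mixture of unit Gaussians whose base measure has a density.

For finite mixtures, the same argument bounds the depth.

**Corollary 2 (Depth).** *Let $\mu$ be a planar mixture of $J=(k+1)(k+2)/2$ unit Gaussians with positive weights and $k$-generic means. An admissible flow that pushes $\mu$ to a product measure has at least $(k-7)/10$ layers.*

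Theorem 2 says that zero loss is never attained. It does not say that the infimum is positive, but it restricts how training can approach zero.

**Corollary 3 (Loss gap).** *Let $D=2$ and let $\mu$ be as in Theorem 2. Fix a depth $L$ and a locally uniformly bounded family of C¹ functions whose derivatives are locally uniformly bounded and equicontinuous. Over all flows of depth $L$ with conditioners in this family and arbitrary rotations, the infimum of $\mathcal D_{\mathrm{KL}}(T_\sharp\mu\|\mathcal N)$ is positive.*

## 5 Conclusion

A smooth function computed by a network of C¹ gates obeys the algebraic differential equations that the network would impose if its gates were smooth. This solves Kolmogorov's superposition problem in two variables. It also shows that the perfect normalization considered in [4] fails at every finite depth for simple analytic targets.

Two cases are not covered. We do not treat merely continuous conditioners. In dimension $D\ge3$, we treat conditioners that are finite networks, but not arbitrary C¹ functions of several variables. The second case is related to Kolmogorov's companion problem on functions of three variables. Our proof does not extend to it directly, because two different families of leaves can then share a normal direction.

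## A Proofs

### A.1 Proof of Lemma 1

Start with the web $x_1,x_2$ and treat the gates in order, shrinking $\Omega$ finitely many times. Suppose that each of $y_1,\dots,y_{n-1}$ is a C¹ $i$-function for some $i$ in the current web. Then $v_n$ is a sum of such functions and is C¹.

If $dv_n\equiv0$, shrink to a disc, where $v_n$ and $y_n$ are constant. Otherwise shrink so that $dv_n$ has no zeros. Then $v_n$ is an open map, so we can shrink until its range lies in an interval on which $g_n$ is C¹.

Now go through the current web. If $dv_n\wedge du_i\equiv0$, then $v_n$ and $y_n$ are C¹ $i$-functions and this gate is finished. If not, shrink so that $dv_n\wedge du_i$ has no zeros. If the second case occurs for all $i$, append $v_n$ to the web. It has the form required in statement 2. ∎

The first two paragraphs also show that a network in any number of variables is C¹ on a dense open set.

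### A.2 Proof of Lemma 2

Take any $i$-box in the given set. The rank of the continuous matrix $G$ is lower semicontinuous, so it is constant near a point where it is maximal. Shrink $I$ to such a neighbourhood.

The kernel of $G(u)$ consists of the vectors orthogonal to $z(u,w)$ for all $w\in I'$. On the box, an $i$-function depends only on $u$. This gives statement 1.

After shrinking $I$ again, one fixed contour encloses the nonzero eigenvalues of $G(u)$ and excludes zero. The resolvent integral along this contour expresses $\Pi$ as a smooth function of $G$. Since $z$ is bounded on the box, $G$ inherits C¹ or $H^1$ regularity from $z$, and so does $\Pi$. Finally, $G^+=(G+\mathbf 1-\Pi)^{-1}\Pi$ is continuous. ∎

### A.3 Proof of Lemma 3

Fix $x_0\in U$, and let a superscript $0$ denote values at $x_0$. The field $Y_i=(-\partial_2u_i,\partial_1u_i)$ is tangent to the leaves of $u_i$. Given a small $\varepsilon>0$, choose a small disc $U_0$ around $x_0$ on which $\tau_i,\beta_i$ are functions of $u_i$ and

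$$|\tau_i-\tau_i^0|+|Y_i-Y_i^0|\le\varepsilon .$$

Constants denoted $C$ or implied by $O(\cdot)$ depend only on the data near $x_0$, and not on $\varepsilon$ or $U_0$.

For a base point $\bar x\in U_0$, define

$$e_i(x)=\tau_i(x)\cdot\lambda(\bar x)+\beta_i(x)\cdot A(\bar x).$$

This is a function of $u_i$ that vanishes at $\bar x$. Subtracting (4) at $x$ gives

$$e_i(x)=-\tau_i^0\cdot\big(\lambda(x)-\lambda(\bar x)\big)+O\big(\varepsilon|\lambda(x)-\lambda(\bar x)|+|x-\bar x|\big). \tag{6}$$

**Step 1: $\lambda$ is locally Hölder continuous.** Let $B(\bar x,r)\subset U_0$ and put $\omega(r)=\sup_{B(\bar x,r)}|\lambda-\lambda(\bar x)|$. By assumption we can write $\tau_i^0=\sum_{j\ne i}c_{ij}\tau_j^0$. On $B(\bar x,r)$, Equation (6) then yields

$$|e_j|\le C(\omega(r)+r),\qquad e_i=\sum_{j\ne i}c_{ij}e_j+O(\varepsilon\omega(r)+r). \tag{7}$$

Let $0<\theta<1/2$ and $x\in B(\bar x,\theta r)$. Average the second formula over the arc of length $r$, centred at $x$, of the leaf of $u_i$. The left side averages to $e_i(x)$.

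Along this arc, $u_j$ has derivative $a_{ij}+O(\varepsilon)$ with respect to arclength, where $a_{ij}\ne0$ depends only on $x_0$. Substituting $u=u_j$, the average of $e_j$ becomes

$$\frac1{|a_{ij}|\,r}\int_{I_x}e_j(u)\,(1+O(\varepsilon))\,du ,$$

where $I_x$ is the image of the arc under $u_j$. The endpoints of $I_x$ and $I_{\bar x}$ differ by $O((\theta+\varepsilon)r)$. Hence the averages of $e_j$ for $x$ and for $\bar x$ differ by $O((\theta+\varepsilon)(\omega(r)+r))$. Since $e_i(\bar x)=0$, we obtain

$$|e_i(x)|\le C(\theta+\varepsilon)\omega(r)+Cr .$$

The $\tau_i^0$ span $\mathbb R^d$, so (6) gives $\omega(\theta r)\le C(\theta+\varepsilon)\omega(r)+Cr$, with $C$ independent of $\theta$. Choose $\theta$ with $2C\theta\le\theta^{3/4}$, and then $\varepsilon\le\theta$. Iteration shows that $\lambda$ is Hölder continuous with exponent $3/4$ near $x_0$. As $x_0$ was arbitrary, this holds locally on all of $U$.

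**Step 2: $\lambda$ is locally $H^1$.** Take $\chi\in C_c^\infty(U_0)$ equal to one near $x_0$. Let $\rho_h\ge0$ be a standard mollifier supported in $B(0,h)$, and put

$$\psi=\chi\lambda,\qquad\psi_h=\psi*\rho_h,\qquad W(h)=\sup_{|y|\le h}\|\psi(\cdot+y)-\psi\|_2 .$$

We consider small $h$. Constants marked with $\chi$ may depend on $\chi$ but not on $h$.

For $x\in B(\bar x,h)$ we have $\psi(x)-\psi(\bar x)=\chi(\bar x)(\lambda(x)-\lambda(\bar x))+O_\chi(h)$. So (6) implies

$$\chi(\bar x)e_i(x)=-\tau_i^0\cdot(\psi(x)-\psi(\bar x))+O(\varepsilon|\psi(x)-\psi(\bar x)|)+O_\chi(h). \tag{8}$$

The field $e_iY_i$ is the rotated gradient of a C¹ function of $u_i$, so it is weakly divergence-free:

$$\int e_i(x)\,Y_i(x)\cdot\nabla\rho_h(\bar x-x)\,dx=0 .$$

Multiply this by $\chi(\bar x)$, and insert (8) and $Y_i=Y_i^0+O(\varepsilon)$. This gives

$$\big|Y_i^0\cdot\nabla(\tau_i^0\cdot\psi_h)(\bar x)\big|\le\frac{C\varepsilon}{h^3}\int_{B(\bar x,h)}|\psi(x)-\psi(\bar x)|\,dx+C_\chi \tag{9}$$

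for $\bar x$ within distance $h$ of the support of $\chi$. Elsewhere the left side vanishes.

A nonzero $\xi\in\mathbb R^2$ is orthogonal to at most one $Y_i^0$, and the remaining $\tau_j^0$ span $\mathbb R^d$. By compactness there is $c>0$ with

$$\sum_i|\xi\cdot Y_i^0|^2\,|\tau_i^0\cdot\zeta|^2\ge c\,|\xi|^2|\zeta|^2\qquad(\xi\in\mathbb R^2,\ \zeta\in\mathbb C^d).$$

Plancherel's theorem, Equation (9) and Minkowski's inequality therefore give

$$h\|\nabla\psi_h\|_2\le C\varepsilon W(h)+C_\chi h . \tag{10}$$

To bound $W$ in turn, use $\|g-g*\rho_h\|_2\le h\|\nabla g\|_2$ in the identity

$$\psi_h-\psi_{h/2}=(\psi_h-\psi_h*\rho_{h/2})-(\psi_{h/2}-\psi_{h/2}*\rho_h).$$

Summing over the scales $h_l=2^{-l}h$ and applying (10), we get

$$W(h)\le2\|\psi-\psi_h\|_2+h\|\nabla\psi_h\|_2\le C\sum_{l\ge0}h_l\|\nabla\psi_{h_l}\|_2\le C_1\varepsilon\sum_{l\ge0}W(h_l)+C_2h . \tag{11}$$

Here $C_1$ is independent of $\varepsilon$ and $\chi$, so we may assume $3C_1\varepsilon\le1/2$.

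By Step 1, $W(h)\le2C_2h+Kh^{3/4}$ for some $K$ and all small $h$. Inserting this into (11) gives the same bound with $K/2$ in place of $K$, on the same range of $h$. Repeating yields $W(h)\le2C_2h$. Hence $\psi\in H^1$.

**Step 3: $\lambda$ is C¹ on a dense open set.** Put $z=(\lambda,A)$ and $\sigma_i=(\tau_i,\beta_i)$. Inside any nonempty open subset of $U$, apply Lemma 2 for $i=1,\dots,M$ with nested boxes. On the last box $V$ we have, for all $i$,

$$z=\Pi_i(u_i)z,\qquad\Pi_i\sigma_i=0,\qquad\Pi_i\in H^1 .$$

Differentiating the first identity and multiplying by $\sigma_i$ gives, almost everywhere,

$$\tau_i\cdot d\lambda+\beta_i\cdot dA=\kappa_i\,du_i,\qquad\kappa_i=k_i(u_i)\cdot z, \tag{12}$$

where $k_i=\Pi_i'\sigma_i$ is a square-integrable function of one variable.

Write $\tau_i=\sum_{j\ne i}c_{ij}(x)\tau_j$ with continuous coefficients, for instance those of least norm. Use this to eliminate $d\lambda$ from (12), and evaluate the result on $\nabla u_i/|\nabla u_i|^2$. We obtain

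$$\kappa_i=\phi_i+\sum_{j\ne i}k_j(u_j)\cdot\phi_{ij}\quad\text{almost everywhere on }V, \tag{13}$$

with continuous $\phi_i$ and $\phi_{ij}$.

Take a new $i$-box from Lemma 2 with closure in $V$. Multiply (13) by $z$ and integrate over $w\in I'$. For almost every $u$, the left side becomes $G(u)k_i(u)$.

In term $j$ on the right, substitute $u_j$ for $w$. This is possible because $\partial u_j/\partial w$ is continuous and nonzero. The term becomes an integral of the fixed integrable function $k_j$ against a jointly continuous kernel, between limits that depend continuously on $u$. It is therefore continuous in $u$.

So $Gk_i$ agrees almost everywhere with a continuous function. Since $\Pi z=z$, the same holds on this box for $\kappa_i=z\cdot G^+Gk_i$.

Repeat this for all $i$ with nested boxes. On the last one, (12) shows that the weak differential $d\lambda$ has a continuous representative, because the $\tau_i$ span $\mathbb R^d$. Thus $\lambda$ is C¹ there. ∎

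### A.4 Proof of Theorem 1

Inside an arbitrary nonempty open subset of $U$, take $\Omega$ from Lemma 1. For statement 1 it suffices to find one suitable point in $\Omega$.

**Step 1: fields of germs.** By Zorn's lemma, choose a maximal family $\mathfrak F$ of nonempty open subsets of $\Omega$ that is closed under finite intersections. By maximality, an open set that meets every member is itself a member. This has two consequences:

- A dense open subset of a member is a member.
- If the union of two open sets is a member, then one of them is.

Let $\mathcal K$ be the ring of continuous real functions defined on members of $\mathfrak F$, where two functions are identified if they agree on a member. For such a function $g$, the union of $\{g\ne0\}$ and the interior of $\{g=0\}$ is dense in its domain. So $g$ is either invertible or zero in $\mathcal K$, and $\mathcal K$ is a field.

Let $\mathcal S$ be the subfield of elements with a C¹ representative. Let $\mathcal K_i$ be the subfield of elements represented by $i$-functions, and put $\mathcal S_i=\mathcal S\cap\mathcal K_i$.

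Lemma 2 takes the following form:

$(\ast)$ *If $z$ is a vector over $\mathcal S$ and $\sigma$ is a vector over $\mathcal K_i$ with $\sigma^\top z=0$, then there is a matrix $E$ over $\mathcal S_i$ with $Ez=0$ and $\sigma^\top E=\sigma^\top$.*

To see this, take a member on which $\sigma^\top z=0$ holds pointwise, and in it a maximal disjoint family of boxes from Lemma 2. Their union is dense, hence a member. Set $E=\mathbf 1-\Pi$ on each box.

**Step 2: formal derivatives.** In characteristic zero, a derivation from a subfield into a field extends to the whole field [13, Ch. VIII, §5]. Extend $d/du_i:\mathcal S_i\to\mathcal K_i$ to a derivation $D_i$ of $\mathcal K_i$. It is $\mathbb R$-linear. Let

$$\mathcal A_0=\mathcal K_1\otimes_{\mathbb R}\dots\otimes_{\mathbb R}\mathcal K_M,\qquad\mathcal B_0=\mathcal S_1\otimes_{\mathbb R}\dots\otimes_{\mathbb R}\mathcal S_M,$$

and let $\operatorname{ev}:\mathcal A_0\to\mathcal K$ multiply the factors. Let $\mathcal B\subset\mathcal A$ be the localizations of $\mathcal B_0\subset\mathcal A_0$ at the set $\{b\in\mathcal B_0:\operatorname{ev}b\ne0\}$. The map $\operatorname{ev}$ extends to $\mathcal A$. So does each $D_i$, acting on the $i$-th factor.

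The image $F=\operatorname{ev}(\mathcal B)\subset\mathcal S$ is the field generated by the $\mathcal S_i$. Let $\mathfrak m$ be the kernel of $\operatorname{ev}$ on $\mathcal B$, and put

$$\mathcal R=\mathcal A/\mathfrak m\mathcal A .$$

Thus $\mathcal R$ imposes only those relations that follow from relations among C¹ functions. The map $\operatorname{ev}$ descends to $\mathcal R$. The fields $F=\mathcal B/\mathfrak m$ and $\mathcal K_i$ embed in $\mathcal R$, and their embeddings agree on $\mathcal S_i$.

Following (3), define derivations of $\mathcal A$ by

$$\Lambda_i=D_i+\sum_{j>i}\gamma_{ji}'\Lambda_j,\qquad i=M,\dots,1. \tag{14}$$

Let $b\in\mathcal B$, $g=\operatorname{ev}b$ and $\lambda_i=\operatorname{ev}\Lambda_ib$. The ordinary chain rule and Lemma 1 give

$$dg=\sum_i\operatorname{ev}(D_ib)\,du_i=\sum_j\lambda_j\Big(du_j-\sum_{i<j}\gamma_{ji}'\,du_i\Big)=\lambda_1dx_1+\lambda_2dx_2 . \tag{15}$$

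**Step 3: formal and true derivatives agree.**

*Claim. If $b\in\mathcal B$ and $g=\operatorname{ev}b$ has a C² representative, then $\partial_\nu g\in F$ and $\Lambda_\nu b=\partial_\nu g$ in $\mathcal R$, for $\nu=1,2$.*

By the product and quotient rules, $D_ib=\sum_a\beta_{ia}b_{ia}$ is a finite sum with $\beta_{ia}\in\mathcal K_i$ and $b_{ia}\in\mathcal B$. Put $A_{ia}=\operatorname{ev}b_{ia}\in F$. Evaluating (14) gives, in $\mathcal K$,

$$\sum_a\beta_{ia}A_{ia}+\sum_{j>i}\gamma_{ji}'\lambda_j-\lambda_i=0,\qquad i=1,\dots,M. \tag{16}$$

The $A_{ia}$ are C¹, and by (15) so are $\lambda_1$ and $\lambda_2$. On a member of $\mathfrak F$, the system (16) therefore has the form (4) with unknown $(\lambda_3,\dots,\lambda_M)$. For $3\le j\le M$, the $j$-th entry of $\tau_i$ is $\gamma_{ji}'$ if $j>i$, is $-1$ if $j=i$, and is $0$ otherwise.

The vectors $\tau_3,\dots,\tau_M$ form a basis, since their matrix is triangular. Lemma 1 gives $\sum_i\tau_i\,du_i=0$. Evaluating this on a vector transversal to all leaves yields a linear relation among the $\tau_i$ in which no coefficient is zero. So any $M-1$ of them span. Lemma 3 now shows that all $\lambda_i$ lie in $\mathcal S$. (If $M=2$, this is already known.)

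Let $z$ list all $A_{ia}$ and all $\lambda_i$, and write equation $i$ of (16) as $\sigma_i^\top z=0$ with $\sigma_i$ over $\mathcal K_i$. By $(\ast)$ there are matrices $E_i$ over $\mathcal S_i$ with

$$E_iz=0,\qquad\sigma_i^\top E_i=\sigma_i^\top .$$

Regard $E_1z=\dots=E_Mz=0$ as a linear system for $\lambda_1,\dots,\lambda_M$. Its coefficients and constant terms lie in $F$. It has exactly one solution over $\mathcal K$, because it implies the triangular system (16). Hence that solution lies in $F^M$.

The identities $E_iz=0$ now hold in $F$, and therefore in $\mathcal R$. The identities $\sigma_i^\top E_i=\sigma_i^\top$ hold in $\mathcal K_i$, and therefore also in $\mathcal R$. Together they show that (16) holds in $\mathcal R$. By (14), the classes of $\Lambda_1b,\dots,\Lambda_Mb$ solve the same triangular system. So $\Lambda_ib=\lambda_i$ in $\mathcal R$, and (15) proves the claim.

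Apply the claim to $b\in\mathfrak m$, for which $g=0$. It gives $\Lambda_\nu\mathfrak m\subset\mathfrak m\mathcal A$. Hence $\Lambda_1,\Lambda_2$ descend to derivations $\delta_1,\delta_2$ of $\mathcal R$. For every smooth $g\in F$, the claim says that $\delta_\nu g=\partial_\nu g$, which is again a smooth element of $F$. Since $f\in F$ by Lemma 1, induction gives

$$\delta_1^{\alpha_1}\delta_2^{\alpha_2}f=\partial^\alpha f\qquad\text{for all }\alpha. \tag{17}$$

**Step 4: the chain rule.** Suppose that $v_n$ is not constant, and take $i$ from Lemma 1. Define elements of $\mathcal K_i$ by

$$y_{n,0}=y_n,\qquad y_{n,r+1}=\frac{D_iy_{n,r}}{D_iv_n}.$$

If $v_n$ is constant, put $y_{n,0}=y_n$ and $y_{n,r}=0$ for $r\ge1$. By (14), the restriction of $\delta_\nu$ to $\mathcal K_i$ is $D_i$ multiplied by a fixed element of $\mathcal R$. So in both cases

$$\delta_\nu y_{n,r}=y_{n,r+1}\,\delta_\nu v_n\quad\text{in }\mathcal R. \tag{18}$$

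The affine identities in (2) hold in $F$, and hence in $\mathcal R$. By Step 3, the $\delta_\nu$ act on $x_1,x_2$ as the usual partial derivatives.

These are the rules by which one differentiates a network with smooth gates, with $y_{n,r}$ in place of $g_n^{(r)}(v_n)$. Applied recursively, they express the derivative of multi-order $\alpha\ne0$ as a polynomial $P_\alpha$ in the $y_{n,r}$ with $1\le r\le|\alpha|$. This polynomial depends only on $\alpha$ and the $\ell_n$. Using (17) and applying $\operatorname{ev}$, we obtain in $\mathcal K$

$$\partial^\alpha f=P_\alpha\big((y_{n,r})_{n\le N,\ 1\le r\le k}\big),\qquad1\le|\alpha|\le k. \tag{19}$$

These finitely many identities hold pointwise on a member of $\mathfrak F$. Pick a point $x$ in it. Replace $g_n$ by a polynomial whose $r$-th derivative at $v_n(x)$ equals $y_{n,r}(x)$ for $0\le r\le k$. All gate values at $x$ are unchanged, and by (19) so are the derivatives of the output up to order $k$. This proves statement 1.

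The $P_\alpha$ in (19) are $k(k+3)/2$ polynomials in $Nk$ variables. If $k>2N-3$, they outnumber the variables, so some nonzero polynomial $P$ annihilates them. By (19), Equation (5) holds on a dense subset of $U$. By continuity it holds on all of $U$. ∎

### A.5 Proof of Lemma 4

Suppose that $P((\partial^\alpha f)_{|\alpha|\le k})=0$ on a nonempty open set. Since $f$ is entire, the identity holds on $\mathbb C^2$. At $x=\mathrm i\xi$ with $\xi\in\mathbb R^2$, we have

$$\partial^\alpha f=\sum_jc_jm_j^\alpha X_j,\qquad X_j=e^{\mathrm i\,m_j\cdot\xi}.$$

Expanding $P$ gives an absolutely convergent series of monomials in the $X_j$. By independence over $\mathbb Q$, distinct monomials have distinct frequencies. Multiplying by the conjugate of one monomial and averaging over growing cubes shows that its coefficient vanishes.

By $k$-genericity, there is a set $S$ of $(k+1)(k+2)/2$ indices for which the matrix $(m_j^\alpha)_{|\alpha|\le k,\,j\in S}$ is invertible. The monomials that involve only indices in $S$ make up the polynomial

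$$P\Big(\Big(\sum_{j\in S}c_jm_j^\alpha X_j\Big)_{|\alpha|\le k}\Big)$$

in independent variables $X_j$. All its coefficients vanish and the linear substitution is invertible, so $P=0$. ∎

### A.6 Proofs of Theorem 2 and Corollaries 2 and 3

*Theorem 2.* Suppose that $T_\sharp\mu$ is a product measure. By (1), its density $q$ is continuous and positive. Hence $q(z)=\prod_iq_i(z_i)$ everywhere, with continuous positive factors.

The components of $T^{-1}$ and the log-determinant in (1) are networks in $z$. By the remark in Appendix A.1, $q$ is C¹ on a dense open set. Varying one coordinate at a time shows that $q_i$ is C¹ on the projection of this set to the $i$-th axis, which is dense and open. So $\log q_i$ is admissible.

Equation (1) now shows that

$$f(x_1,x_2)=(2\pi)^{D/2}\,e^{(x_1^2+x_2^2)/2}\,\mu(x_1,x_2,0,\dots,0)=\sum_j\pi_je^{-|m_j|^2/2}\,e^{m_{j,1}x_1+m_{j,2}x_2}$$

is a network. By Theorem 1 it satisfies an equation of the form (5). The coefficients $\pi_je^{-|m_j|^2/2}$ meet the summability condition of Lemma 4, so that lemma gives a contradiction. ∎

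*Corollary 2.* In the plane, one layer needs five gates: $s_l$, $t_l$, $e^{s_l}$ and two squares for the product. Computing $f$ needs five more: $\log q_1$, $\log q_2$, the squares of $x_1$ and $x_2$, and one exponential. So $N=5L+5$ gates suffice. Theorem 1 and Lemma 4 force $k\le2N-3=10L+7$. ∎

*Corollary 3.* Suppose that the loss tends to zero along a sequence of such flows. By the Arzelà–Ascoli theorem, we can pass to a subsequence in which the rotations converge and the conditioners converge locally in C¹. The model densities then converge pointwise to that of a C¹ flow of depth $L$. By Pinsker's inequality they also converge to $\mu$ in $L^1$. So the limiting flow pushes $\mu$ exactly to $\mathcal N$, which contradicts Theorem 2. ∎
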